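# How Much Communication Can Be Hidden: The Exact Value of Overlap in Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communication with computation, as in Overlap-Local-SGD, shortens a training round from the sum of two times to their maximum. However, the gradients computed while waiting are stale, and order-wise complexity bounds cannot tell whether they reduce the time needed to reach a target accuracy. We settle this question for smooth, strongly convex objectives with non-IID data, in the limit of high accuracy. Let $T_{\rm comp}$ and $T_{\rm comm}$ be the unavoidable computation and communication times. The best blocking algorithm needs time $T_{\rm comp}+T_{\rm comm}$. The best algorithm of any kind needs $\max\{T_{\rm comm},\,T_{\rm comp}+T_{\rm comm}/p\}$, where $p$ is the order of smoothness of the gradient. Both formulas are exact up to a factor $1+o(1)$, for every latency. Thus overlap has no worst-case benefit under Lipschitz gradients alone, and it can hide exactly half of the communication under Lipschitz Hessians. The lower bounds cover all randomized algorithms with unlimited message sizes. They are attained by an algorithm that samples at a frozen anchor model while it communicates.

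## 1. Introduction

Distributed stochastic gradient descent (SGD) spends its time computing gradients and exchanging information. Local SGD [2] lowers the second cost by synchronizing less often, but its workers are still idle during each synchronization. Wang, Liang and Joshi [1] removed this idle time with Overlap-Local-SGD, in which workers keep training against a stale anchor model while the next average is in flight. Overlap is now a common ingredient of low-bandwidth training [3–6].

The usual argument for overlap is that a round takes the maximum of its computation and communication times instead of their sum. But a worker that is waiting for a message does not yet know where gradients are most needed. How much communication can be hidden when the goal is a given *accuracy*? Bounds that ignore constants cannot answer this. A blocking algorithm can simulate any overlapped algorithm in twice the time, by alternating between computing and waiting. The whole value of overlap therefore lies inside a factor of two.

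In this paper, we determine the optimal runtime with and without overlap, including the leading constants. The time that overlap saves is
$$\min\{T_{\rm comp},\ (1-1/p)\,T_{\rm comm}\},$$
up to lower-order terms. Table 1 lists the consequences.

| Problem class | Largest hidden fraction of communication | Largest speedup over the best blocking algorithm |
|---|---|---|
| Lipschitz gradient ($p=1$) | $0$ | $1$ |
| Lipschitz Hessian ($p=2$) | $1/2$ | $3/2$ |
| Smoothness of order $p$ | $1-1/p$ | $2-1/p$ |
| Quadratics, or smooth reusable samples | $1$ | $2$ |

*Table 1. The asymptotic minimax value of overlap.*

The exponent has a simple explanation. To reach distance $\sqrt\varepsilon$ from the minimizer, one can use gradients sampled at distance about $\varepsilon^{1/(2p)}$, and in the worst case no farther. The distance decreases geometrically with the number of rounds. Hence a fraction $1/p$ of the communication must finish before the useful samples can be drawn.

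## 2. Proposed Algorithm

**Preliminaries.** There are $m$ workers, who minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$. In each unit time slot, worker $i$ may query one stochastic gradient $g_i(x;\xi)$ of $F_i$, at any point $x$, with a fresh independent sample $\xi$. A message reaches all workers $\tau\ge1$ slots after it is sent. Message sizes, arithmetic and shared randomness are unrestricted. An algorithm with runtime $K$ outputs a point $\hat x$ at worker 1 at time $K$.

An algorithm is *blocking* if time is divided in advance into computing phases and communication phases of length $\tau$. Queries occur only in computing phases, and messages are sent only at the start of communication phases.

The goal is $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$, where $x^*$ minimizes $F$. Section 4 defines the strong convexity $\mu$, the smoothness $L$, the noise variance $\sigma^2$ and the order of smoothness $p\in[1,\infty]$. Put
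$$\kappa=\frac L\mu,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Lambda=\log\frac1\varepsilon,$$
and
$$T_{\rm comp}=\frac{\sigma^2}{m\mu^2\varepsilon},\qquad T_{\rm comm}=\frac{\tau\Lambda}{2\log(1/\rho)}.\tag{1}$$

**Anchor-Transport SGD.** Let $p>1$. Choose $\tilde\rho\in(\rho,1)$ close to $\rho$, let $\tilde R=\Lambda/(2\log(1/\tilde\rho))$, and set
$$R_0=\lceil\tilde R/p+\sqrt\Lambda\rceil,\qquad R_1=\lceil\tilde R+\sqrt\Lambda\rceil,\qquad J=\lceil\Lambda^{5/6}\rceil,$$
$$b=\Big\lceil\frac1{m\varepsilon\Lambda^{4/3}}\Big\rceil,\qquad n=\lceil(1+\Lambda^{-1/7})T_{\rm comp}\rceil,\qquad r=\frac{\varepsilon^{1/(2p)}}{\Lambda}.$$
The algorithm has three parts.

1. *Approach.* Run a blocking base method (Lemma 2) for $R_1$ rounds. Each round uses $b$ slots and one averaging operation. After round $k$, all workers hold a common model $z_k$.
2. *Sample while waiting.* Freeze the anchor $z=z_{R_0}$. During the communication of rounds $R_0+1,\dots,R_1$, each worker queries gradients at $z$ until it has $n$ of them. Any shortfall is made up after round $R_1$. Let $\bar g_i$ be the mean of these $n$ gradients.
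3. *Transport.* Starting from $x_0=z_{R_1}$, take $J$ synchronous steps
$$x_{t+1}=x_t-\frac1{\mu(t+\kappa)}\cdot\frac1m\sum_{i=1}^mv_i(x_t),\tag{2}$$
with $v_i$ defined below. Output $x_J$.

**Transporting the Anchor Gradient.** We must estimate $\nabla F(x)-\nabla F(z)$ with far fewer samples than went into $\bar g_i$. To do so, we probe a segment about $\Lambda$ times longer than $x-z$ and interpolate back. This divides the noise by a factor of order $\Lambda$.

Let $\ell=\lceil p\rceil-1$, with $\ell=1$ if $p=\infty$. Let $\mathcal L_0,\dots,\mathcal L_\ell$ be the Lagrange basis polynomials for the nodes $0,\dots,\ell$, and put $c_j=\mathcal L_j(1/\Lambda)-\mathcal L_j(0)=O(1/\Lambda)$. Writing $\hat g_i(y)$ for the mean of $b$ fresh gradients at $y$, define
$$v_i(x)=\bar g_i+\begin{cases}\sum_{j=0}^{\ell}c_j\,\hat g_i\big(z+j\Lambda(x-z)\big)&\text{if }\|x-z\|\le r,\\ \hat g_i(x)-\hat g_i(z)&\text{otherwise.}\end{cases}\tag{3}$$
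The second case is a safeguard against heavy-tailed noise. Every communication in the algorithm averages a single vector in $\mathbb R^d$.

**Blocking Variant.** The blocking variant draws all $n$ anchor gradients after round $R_1$. For $p=1$ we use no anchor, and let $v_i(x)$ be the mean of $\lceil n/J\rceil$ fresh gradients at $x$.

## 3. Related Works

Overlap-Local-SGD [1] and CoCoD-SGD [3] were followed by eager updates for DiLoCo [4], LOSCAR-SGD [5] and LACCO [6]. The analyses in [1, 3, 5, 6] give upper bounds for particular methods on non-convex objectives. They do not compare overlap with the best possible blocking algorithm. Delays are also known to be negligible when the statistical error dominates [7, 8]. Our interest is in the regime where the two costs are comparable.

The closest optimality results are order-wise. For heterogeneous strongly convex problems, the bounds of [10, 11] identify the terms in (1) up to constants and logarithmic factors in the problem parameters. Woodworth et al. [9] observed that an algorithm that waits out delays can already be order-optimal. To our knowledge, no earlier work determines the gain from overlap or its dependence on smoothness.

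Several of our tools are borrowed. One base method is inexact Peaceman–Rachford splitting, as in FedSplit [12], whose contraction factor is known [13]. The other is the classical Chebyshev iteration with a safeguard. The accurate anchor gradient comes from SVRG [14] and its statistically efficient streaming form [15]; background computation of such gradients also appears in [16]. Querying at extrapolated points is the idea of implicit gradient transport [17, 18], which (3) uses at higher order. The lower bound uses the split chain of [10], a random rotation argument related to the block Krylov reduction of [19], and the van Trees inequality [20]. Its new ingredient is to confine all statistical information to the smallest neighborhood of the minimizer that smoothness permits.

## 4. Convergence Analysis

Fix $0<\mu<L$ and $G,\sigma,H>0$. We make the following assumptions.

1. Each $F_i$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla F_i(0)\|\le G$.
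2. $\mathbb E\,g_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.
3. The order of smoothness is $p$. For $p=1$ this adds no condition. For $1<p<\infty$, the derivative of $\nabla F_i$ of order $\ell=\lceil p\rceil-1$ exists and is $(p-\ell)$-Hölder in operator norm with constant $H$. For $p=\infty$, each $F_i$ is quadratic.

Let $T_{\rm overlap}$ be the least runtime with which some algorithm guarantees $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on all such problems, in every dimension. Define $T_{\rm block}$ in the same way for blocking algorithms.

**Theorem 1.** *Fix $p\in[1,\infty]$ and an even number of workers $m$. Under Assumptions 1 to 3, as $\varepsilon\to0$, uniformly over all latencies $\tau\ge1$,*
$$T_{\rm block}=(1+o(1))\,(T_{\rm comp}+T_{\rm comm}),\tag{4}$$
$$T_{\rm overlap}=(1+o(1))\,\max\Big\{T_{\rm comm},\ T_{\rm comp}+\frac{T_{\rm comm}}p\Big\}.\tag{5}$$
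*In particular, $\sup_\tau T_{\rm block}/T_{\rm overlap}\to2-1/p$.*

The last statement follows by dividing (4) by (5). For $p>1$, the quotient is largest when $T_{\rm comp}=(1-1/p)T_{\rm comm}$. Note that (4) does not depend on $p$: to leading order, extra smoothness helps only through overlap.

The next theorem shows how the answer responds to changes in the setting.

**Theorem 2.**

*(a) Bounded gradient deviation. For $p=1$ and any fixed $\zeta>0$, Theorem 1 remains true if we also assume $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.*

*(b) Large clusters. Let $p>1$ and $\eta>0$. There are $C,\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$, all even $m$ and all $\tau$, each optimal runtime lies between $(1-\eta)\Theta$ and $(1+\eta)\Theta+C\Lambda$. Here $\Theta$ is the corresponding leading expression in (4) or (5).*

*(c) Other error measures. For $p>1$, Theorem 1 remains true if the goal is $\mathbb E[F(\hat x)-F(x^*)]\le\mu\varepsilon/2$, or if it is $\mathbb E\|\nabla F(\hat x)\|^2\le\mu^2\varepsilon$.*

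*(d) Smooth reusable samples. Suppose a sample can be evaluated at two points in two slots, and that $\mathbb E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le\bar L^2\|x-y\|^2$ for a fixed $\bar L\ge L$. Then, under Assumptions 1 and 2, Theorem 1 holds with $1/p$ replaced by $0$.*

By part (a), the four assumptions of [1] together with strong convexity allow no leading-order minimax gain from overlap. Parts (c) and (d) and Theorem 1 identify structure that does allow a gain. By part (b), for $p>1$ the formulas hold for arbitrarily large clusters as soon as $\tau\to\infty$, however slowly.

Appendix A proves the upper bounds, for every $m$. Appendix B proves the lower bounds.

## 5. Conclusions

We determined the minimax runtime of distributed strongly convex stochastic optimization with and without overlap. At most a fraction $1-1/p$ of the communication can be hidden, and one frozen anchor is enough to attain this fraction. The results are worst-case, dimension-free and asymptotic, and the lower-order terms in our bounds vanish slowly. They do not predict the speedup of a given method on a given network. The exact value of overlap for non-convex objectives, and for IID data, is not addressed here.

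## Appendix A. Proof of the Upper Bounds

Write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. Constants $C$ may depend on $\mu,L,G,\sigma,H,p,\bar L$ and $\tilde\rho$. They depend on $m$ only where Lemma 2(i) is used.

Assumption 1 gives $\|x^*\|\le G/\mu$. For $1<p<\infty$, Taylor's theorem gives
$$\Big\|\nabla F(x+v)-\sum_{j=0}^{\ell}\frac1{j!}D^j\nabla F(x)[v,\dots,v]\Big\|\le H\|v\|^p.\tag{6}$$
For $p=\infty$ the left side is zero.

### A.1. SGD with a sharp constant

**Lemma 1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth with minimizer $x_f$, and let*
$$x_{t+1}=x_t-\frac{\nabla f(x_t)+\beta_t+w_t}{\mu(t+\kappa)}.$$
*Suppose that $f$, $x_t$ and $\beta_t$ are determined by the history before step $t$, and that $w_t$ has conditional mean zero. If $\|\beta_t\|_{\rm rms}\le\beta$ and $\|w_t\|_{\rm rms}\le w$ at every step, then for $t\ge1$,*
$$\|x_t-x_f\|_{\rm rms}\le\frac\kappa t\|x_0-x_f\|_{\rm rms}+\frac\beta\mu+\frac w{\mu\sqrt t}.$$

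*Proof.* For $\gamma\le1/L$, the map $x\mapsto x-\gamma\nabla f(x)$ is $(1-\gamma\mu)$-Lipschitz and fixes $x_f$. Hence $a_t=(t+\kappa-1)\|x_t-x_f\|_{\rm rms}$ satisfies
$$a_{t+1}^2\le(a_t+\beta/\mu)^2+w^2/\mu^2.$$
By induction, $a_t\le a_0+t\beta/\mu+\sqrt t\,w/\mu$. Divide by $t+\kappa-1\ge t$. ∎

### A.2. The base method

**Lemma 2.** *For each $\tilde\rho\in(\rho,1)$ there is a blocking method, using $b$ slots and one averaging operation per round, whose common models satisfy*
$$\|z_k-x^*\|\le C\tilde\rho^{\,k}+Y_k,\qquad\|Y_k\|_{\rm rms}\le C/\sqrt{mb},\tag{7}$$
*for random variables $Y_k\ge0$. This holds*

*(i) under Assumptions 1 and 2, for $b\ge4\kappa/(1-\rho)$, with $C$ depending on $m$;*

*(ii) if also $p>1$, for every $b\ge1$, with $C$ independent of $m$.*

*Proof of (i).* Let $\lambda=1/\sqrt{\mu L}$, and let $P_i(u)$ minimize $F_i+\|\cdot-u\|^2/(2\lambda)$. The map $2P_i-I$ sends $x+\lambda\nabla F_i(x)$ to $x-\lambda\nabla F_i(x)$. For a difference $\Delta x$ of two points and the difference $\Delta g$ of their gradients, [21, Theorem 2.1.12] states
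$$(\mu+L)\langle\Delta g,\Delta x\rangle\ge\mu L\|\Delta x\|^2+\|\Delta g\|^2.$$
Equivalently, $2\lambda\langle\Delta g,\Delta x\rangle\ge\alpha(\|\Delta x\|^2+\lambda^2\|\Delta g\|^2)$ with $\alpha=2\sqrt{\mu L}/(\mu+L)$. Since $(1-\alpha)/(1+\alpha)=\rho^2$, the map $2P_i-I$ is $\rho$-Lipschitz.

Initialize $u_i=0$. In each round, worker $i$ computes $y_i\approx P_i(u_i)$ by $b$ steps of the SGD of Lemma 1, started at $0$ and tuned to the constants of the proximal objective. The workers then set
$$\hat u_i=2y_i-u_i,\qquad z_{k+1}=\frac1m\sum_i\hat u_i,\qquad u_i\leftarrow2z_{k+1}-\hat u_i.$$
The exact iteration has the fixed point $u_i^*=x^*+\lambda\nabla F_i(x^*)$.

Let $E_k$ and $\Delta_k$ be the quadratic means over $i$ of $\|u_i-u_i^*\|$ and $\|y_i-P_i(u_i)\|$ in round $k+1$. The map $(\hat u_i)\mapsto(2z_{k+1}-\hat u_i)$ is a reflection, and $z_k$ is the mean of the current $u_i$. Therefore
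$$E_{k+1}\le\rho E_k+2\Delta_k,\qquad\|z_k-x^*\|\le E_k,\qquad E_0\le C.$$
Since $P_i$ is nonexpansive and $P_i(u_i^*)=x^*$, Lemma 1 gives
$$\|\Delta_k\|_{\rm rms}\le\frac\kappa b\big(\|x^*\|+\|E_k\|_{\rm rms}\big)+\frac\sigma{\mu\sqrt b}.$$
As $\rho+2\kappa/b\le(1+\rho)/2$, we obtain $\|E_k\|_{\rm rms}\le C$ for all $k$, and then $\|\Delta_k\|_{\rm rms}\le C/\sqrt b$. Take $Y_k=2\sum_{j<k}\rho^{k-1-j}\Delta_j$.

*Proof of (ii).* Let $v$ be a unit vector. By (6), the degree-$\ell$ Taylor polynomial of $t\mapsto\nabla F(x^*+tv)$ has norm at most $L+H$ on $[0,1]$, so its coefficients are bounded by $C$. Hence
$$\|\nabla F(x)-\nabla^2F(x^*)(x-x^*)\|\le C\|x-x^*\|^{\min\{p,2\}}\quad\text{for }\|x-x^*\|\le1.\tag{8}$$

Each round now estimates $\nabla F$ at one common point from $mb$ samples. We group the rounds into blocks. From the current point $x$, a block computes two candidates.

- The first uses $h$ gradient steps whose step sizes are the reciprocals of the degree-$h$ Chebyshev nodes $\lambda_j$ of $[\mu,L]$. These satisfy $\max_{t\in[\mu,L]}|\prod_j(1-t/\lambda_j)|\le2\rho^h$.
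- The second uses $h_0=\lceil\kappa\log(2\kappa)\rceil$ steps of size $1/L$.

Two more rounds estimate the gradients at the candidates, and the candidate with the smaller estimated gradient norm is kept. Fix $h$ so large that
$$\vartheta:=3\kappa\rho^h\le\min\{1/2,\ \tilde\rho^{\,h+h_0+2}\}.$$

Let $E=\|x-x^*\|$. Each exact gradient step is $\kappa$-Lipschitz and fixes $x^*$. By (8), there is a constant $E_*>0$ such that, without noise, the first candidate has error at most $3\rho^hE$ whenever $E\le E_*$. Without noise, the second always has error at most $E/(2\kappa)$.

Let $\Xi$ be the sum of the norms of the gradient errors in the block, so that $\|\Xi\|_{\rm rms}\le C/\sqrt{mb}$. Noise moves each candidate by at most $C\Xi$. The kept point $x_+$ satisfies $\mu\|x_+-x^*\|\le L\|x'-x^*\|+\Xi$ for either candidate $x'$. It follows that
$$\|x_+-x^*\|\le\psi(E)+C\Xi,\qquad\psi(E)=\max\{\vartheta E,\ (3E-E_*)/4\},$$
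because $\psi(E)\ge E/2$ for $E\ge E_*$.

The function $\psi$ is increasing and $3/4$-Lipschitz, and it equals $\vartheta E$ on $[0,E_*/3]$. Its iterates therefore satisfy $\psi^t(G/\mu)\le C\vartheta^t$. After $t$ blocks the error is at most $C\vartheta^t+C\sum_{j\le t}(3/4)^{t-j}\Xi_j$. Letting $z_k$ be the result of the last completed block gives (7). ∎

### A.3. Accuracy

Let $\varepsilon$ be small, and put $s=\Lambda^{2/3}\sqrt\varepsilon\ge1/\sqrt{mb}$. We use Lemma 2(ii) when $p>1$ and Lemma 2(i) otherwise. By (7) and the choice of $R_0$ and $R_1$,
$$\|x_0-x^*\|_{\rm rms}\le Cs,\qquad\|z-x^*\|\le r/2+Y,\qquad\|Y\|_{\rm rms}\le Cs.\tag{9}$$
Here we used $C\tilde\rho^{\sqrt\Lambda}\le1/(2\Lambda)$. Also,
$$\sigma/\sqrt{mn}\le\mu\sqrt\varepsilon\,(1+\Lambda^{-1/7})^{-1/2},\qquad(1+\Lambda^{-1/7})^{-1/2}+C\Lambda^{-1/6}\le1.\tag{10}$$

For $p=1$, Lemma 1 and (10) immediately give
$$\|x_J-x^*\|_{\rm rms}\le Cs/J+\sigma/(\mu\sqrt{mn})\le\sqrt\varepsilon.$$

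Now let $p>1$. The anchor error $e=\frac1m\sum_i\bar g_i-\nabla F(z)$ has $\|e\|_{\rm rms}\le\sigma/\sqrt{mn}$, and it is fixed before the transport steps begin. We apply Lemma 1 to $f=F+\langle e,\cdot\rangle$. Its minimizer satisfies $\nabla F(x_f)=-e$, so $\|x_f-x^*\|_{\rm rms}\le\sqrt\varepsilon$.

*Bias.* Suppose $\|x-z\|\le r$, and let $\phi(t)=\nabla F(z+t\Lambda(x-z))$. Every polynomial $P$ of degree at most $\ell$ satisfies $\sum_jc_jP(j)=P(1/\Lambda)-P(0)$. By (6), $\phi(t)$ is within $H(t\Lambda r)^p$ of such a polynomial for $t\ge0$. Thus
$$\Big\|\sum_jc_j\phi(j)-\big(\nabla F(x)-\nabla F(z)\big)\Big\|\le C\Lambda^{p-1}r^p=C\sqrt\varepsilon/\Lambda.$$
For $p=\infty$, and in the second case of (3), there is no bias. So (2) has the form in Lemma 1, with $\|\beta_t\|\le C\sqrt\varepsilon/\Lambda$.

*Noise.* The samples in each transport step are fresh, and $|c_j|\le C/\Lambda$. Hence
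$$\mathbb E\|w_t\|^2\le Cs^2\big(\Lambda^{-2}+\mathbb P(\|x_t-z\|>r)\big).\tag{11}$$
A first application of Lemma 1, with $w=Cs$, gives $\|x_t-x^*\|_{\rm rms}\le Cs$ for all $t$. By (9) and Markov's inequality,
$$\mathbb P(\|x_t-z\|>r)\le Cs^2/r^2=C\Lambda^{10/3}\varepsilon^{1-1/p}\le\Lambda^{-2}.$$
So (11) allows a second application with $w=Cs/\Lambda$, which gives
$$\|x_J-x_f\|_{\rm rms}\le C\big(s/J+\sqrt\varepsilon/\Lambda+s/\Lambda\big)\le C\sqrt\varepsilon\,\Lambda^{-1/6}.$$
By (10),
$$\|\nabla F(x_J)\|_{\rm rms}\le\|e\|_{\rm rms}+L\|x_J-x_f\|_{\rm rms}\le\mu\sqrt\varepsilon.$$
This implies the other two accuracy guarantees, since
$$\mu^2\|x-x^*\|^2\le2\mu\big(F(x)-F(x^*)\big)\le\|\nabla F(x)\|^2.\tag{12}$$

For Theorem 2(d), use Lemma 2(i) and the parameters for $p=\infty$, so that $r=1/\Lambda$. In the first case of (3), replace the interpolation sum by the mean of $b$ differences $g_i(x;\xi)-g_i(z;\xi)$. This estimate is unbiased. After averaging over workers, its variance is at most $\bar L^2r^2/(mb)\le Cs^2/\Lambda^2$. Thus (11) holds, and the rest of the argument is unchanged.

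### A.4. Runtime

The overlapped algorithm takes time at most
$$(R_1+J)\tau+\big(n-(R_1-R_0)\tau\big)_++\big(R_1+(\ell+1)J\big)b=\max\{R_1\tau,\ n+R_0\tau\}+J\tau+O(\Lambda b).$$
The blocking variants take time at most $R_1\tau+n+J\tau+O(\Lambda b)$.

We have $J\tau=o(T_{\rm comm})$ and $\Lambda b\le C\Lambda^{-1/3}T_{\rm comp}+\Lambda$, uniformly in $m$ and $\tau$. For fixed $m$, also $\Lambda=o(T_{\rm comp})$. Finally, $\tau\tilde R/T_{\rm comm}\to1$ as $\tilde\rho\downarrow\rho$. This proves all upper bounds in Theorems 1 and 2. ∎

## Appendix B. Proof of the Lower Bounds

By (12), it suffices to treat the squared distance. Fix $\delta\in(0,1/10)$ so small that $\mu'=(1+\delta)\mu<L'=(1-\delta)L$. Put
$$q=\frac{\sqrt{L'}-\sqrt{\mu'}}{\sqrt{L'}+\sqrt{\mu'}},\qquad R'=\frac\Lambda{2\log(1/q)},\qquad N=\lceil R'\rceil+4.$$
Constants may now depend on $\delta$, but not on $\varepsilon$, $m$, $\tau$ or the dimension. We let $\varepsilon\to0$ and then $\delta\to0$, in which case $\tau R'/T_{\rm comm}\to1$.

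### B.1. The minimizer cannot be approached quickly

On $\mathbb R^N$, let $\Pi_1$ and $\Pi_2$ be the sums of $\frac12(e_j-e_{j+1})(e_j-e_{j+1})^\top$ over the odd and the even $j<N$, respectively. Both are orthogonal projections. Let $M_a=\mu'I+(L'-\mu')\Pi_a$ for $a=1,2$, and let $\bar M=(M_1+M_2)/2$. Define
$$y_j=c\,(q^j+q^{2N+1-j}).$$
This sequence satisfies $y_{N+1}=y_N$ and $y_{j-1}+y_{j+1}=2\frac{L'+\mu'}{L'-\mu'}y_j$. Hence, for $y=(y_1,\dots,y_N)$, the vector $\bar My$ is a multiple of $e_1$. We have $\|y\|\le2c/(1-q)$, and we fix a constant $c>0$ so small that $L\|y\|\le G/2$.

Give $\mathbb R^{N\times D}$ the Frobenius inner product, and let $U$ be a Haar-random orthogonal map of this space. Fix a unit vector $v\in\mathbb R^D$. Half of the workers have type 1, and the others have type 2. For a worker $i$ of type $a$, set
$$A_iX=U\big(M_a\,U^{-1}X\big),\qquad B=U(\bar Myv^\top),\qquad X^*=U(yv^\top).$$
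For $x=(u,X)\in\mathbb R\times\mathbb R^{N\times D}$, define
$$Q_i(x)=\frac{\mu'}2u^2+\frac12\langle X,A_iX\rangle-\langle B,X\rangle.$$
These quadratics satisfy Assumptions 1 and 3 for every $p$. Their average is minimized at $x^\circ=(0,X^*)$.

Say that the queries form $k$ *epochs* if they are divided in advance into $k$ consecutive groups, and each query depends on other workers' answers only through earlier groups. In any algorithm, the first $k\tau$ slots form $k$ epochs. In a blocking algorithm, the computing phases form epochs.

**Lemma 3.** *Suppose that all workers know $B$, and that a query $X$ by worker $i$ returns $A_iX$. Consider a randomized algorithm with $T$ queries in $k\le N-3$ epochs, whose output may depend on all answers. If $\omega\in(0,1)$ and $D\ge2N(T+1)/\omega$, then with probability at least $1-\omega$, every query and the output are at distance at least*
$$d_k:=cq^{k+3}/2$$
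*from $X^*$.*

*Proof.* We first put the queries in sequence, preserving the order of the epochs and of each worker's own queries. In odd epochs we list type 1 before type 2, and in even epochs type 2 before type 1. Each query then depends only on earlier answers. The list consists of at most $k+1$ runs of a single type. We append the output as a last query, which receives no answer.

Next we generate $U$ as the queries arrive. We maintain the subspace $W$ on which $U$ has been revealed, starting with $W=\operatorname{span}(e_1v^\top)$. By Haar invariance, conditionally on the past, $U$ is a uniformly random isometry from $W^\perp$ onto $(UW)^\perp$. This remains true after we reveal the image or preimage of any vector determined by the past.

At query number $t$, say $X$, draw a fresh standard Gaussian matrix $\Gamma_t\in\mathbb R^{N\times D}$. If $X$ has a nonzero component orthogonal to $UW$, the preimage of that component has a uniform direction in $W^\perp$. We generate this direction by projecting $\Gamma_t$ onto $W^\perp$. In all cases,
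$$U^{-1}X\in W+\operatorname{span}(\Gamma_t).$$
We add $U^{-1}X$ to $W$. If a worker of type $a$ needs an answer, we also add $M_aU^{-1}X$ and reveal its image. This procedure gives the correct joint law of $U$ and the execution.

Let $S\subset\mathbb R^D$ be the span of all rows of $\Gamma_1,\dots,\Gamma_{T+1}$. Let $V_j$ be the space of matrices whose rows with index greater than $j$ lie in $S$. Every $V_j$ contains every $\Gamma_t$, and initially $W\subset V_1$.

The matrix $M_a$ couples only disjoint pairs of adjacent rows. So at least one of $V_j$ and $V_{j+1}$ is invariant under $M_a$, and a run that starts with $W\subset V_j$ ends with $W\subset V_{j+1}$. At the end, $W\subset V_{k+2}$.

Thus row $k+3$ of $U^{-1}X$ lies in $S$, for every query and for the output. The same row of $U^{-1}X^*$ is $y_{k+3}v^\top$. Therefore
$$\|X-X^*\|\ge cq^{k+3}\operatorname{dist}(v,S).$$
The subspace $S$ is uniformly distributed and has dimension $N(T+1)$. The squared norm of the projection of $v$ onto $S$ therefore has mean $N(T+1)/D\le\omega/2$. By Markov's inequality, $\operatorname{dist}(v,S)\ge1/2$ with probability at least $1-\omega$. ∎

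Apply Lemma 3 with $\omega=1/2$ to the noiseless problem $(Q_i)$. An $\varepsilon$-accurate algorithm with $k$ epochs must have $k>N-3$ or $d_k^2/2\le\varepsilon$. In both cases $k\ge R'-C$. Hence every $\varepsilon$-accurate algorithm has runtime
$$K\ge\tau(R'-C),\tag{13}$$
and a blocking one spends at least this long in communication phases.

### B.2. The number of samples

Let $a_0=\sqrt\varepsilon/\delta$ and $\nu=\sigma/((1+\delta)\mu')$. Independently of $U$, draw $\theta\in[-a_0,a_0]$ from the density $a_0^{-1}\cos^2(\pi\theta/(2a_0))$, whose Fisher information is $\pi^2/a_0^2$. By the van Trees inequality [20], every estimator based on $n'$ independent $\mathcal N(\theta,\nu^2)$ observations and independent randomness has mean squared error at least $(n'/\nu^2+\pi^2/a_0^2)^{-1}$.

**Lemma 4.** *Suppose that $\mathbb E(\hat\theta-\theta)^2\le\varepsilon$, and that $\hat\theta$ agrees with such an estimator outside an event of probability at most $\delta^3/4$. Then $n'\ge(1-6\delta)\,mT_{\rm comp}$.*

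*Proof.* Clip that estimator to $[-a_0,a_0]$. Its mean squared error is then at most $\varepsilon+4a_0^2\cdot\delta^3/4=(1+\delta)\varepsilon$. So
$$n'\ge\frac{\nu^2}\varepsilon\Big(\frac1{1+\delta}-\pi^2\delta^2\Big)\ge\frac{1-2\delta}{(1+\delta)^4}\,mT_{\rm comp}\ge(1-6\delta)\,mT_{\rm comp}.\qquad∎$$

Consider the quadratics $F_i^\theta(x)=Q_i(x)-\mu'\theta u$, with the oracle $g_i=\nabla F_i^{\theta+Z}$ for a fresh $Z\sim\mathcal N(0,\nu^2)$. For small $\varepsilon$, they satisfy Assumptions 1 to 3 for every $p$, as well as the condition in Theorem 2(d). The minimizer is $(\theta,X^*)$.

Each answer is determined by the query, by $U$, and by one observation $\theta+Z$. Apply Lemma 4 to the first coordinate of the output. It shows that an $\varepsilon$-accurate algorithm needs at least $(1-6\delta)T_{\rm comp}$ computing slots.

The schedule of a blocking algorithm is fixed in advance, so this time adds to its communication time (13). This proves the lower bound in (4). For general algorithms we obtain the maximum of the two times. This proves the lower bound in (5) for $p=\infty$, and that in Theorem 2(d).

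### B.3. Hiding the statistical problem

Now let $p<\infty$. We change the last instance so that early queries carry no information about $\theta$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ and a constant $C_\chi$ with
$$\chi=1\text{ on }[0,1],\qquad\chi=0\text{ on }[C_\chi^2,\infty),\qquad t|\chi'(t)|+t^2|\chi''(t)|\le\frac\delta{10\kappa}.\tag{14}$$
A fixed smooth step function of $\delta'\log t$ has these properties when $\delta'$ is small enough. For $x=(u,X)$, let $\varphi(x)=u\,\chi(\|x\|^2)$. Then $\nabla\varphi=(1,0)$ on the unit ball, and $\|\nabla\varphi\|\le1+\delta$ everywhere. Each derivative of $\varphi$ is bounded in operator norm, independently of the dimension.

Put $r_*=\Lambda\varepsilon^{1/(2p)}$ and define
$$F_i^\theta(x)=Q_i(x)-\mu'\theta\,r_*\,\varphi\Big(\frac{x-x^\circ}{r_*}\Big),\qquad g_i=\nabla F_i^{\theta+Z},\qquad Z\sim\mathcal N(0,\nu^2).\tag{15}$$
For $|\theta|\le a_0$ and small $\varepsilon$, this is an admissible problem:

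- The added term has Hessian norm at most $Ca_0/r_*\le C/\Lambda\le\delta\mu/2$, and gradient norm at most $2\mu'a_0\le G/2$. So Assumption 1 holds.
- The oracle is affine in $Z$. It is unbiased, with variance at most $\mu'^2\nu^2(1+\delta)^2=\sigma^2$.
- For $p>1$, the map $D^\ell\nabla\varphi$ is bounded and Lipschitz, hence $(p-\ell)$-Hölder. So $D^\ell\nabla F_i^\theta$ has Hölder constant at most $Ca_0/r_*^p\le C\Lambda^{-p}\le H$.

Since $a_0<r_*$, the gradient of the average objective vanishes at $(\theta,X^*)$, which is therefore the minimizer. At distance greater than $C_\chi r_*$ from $x^\circ$, the oracle returns exactly $\nabla Q_i$.

Let $k$ be the largest integer with $d_k>C_\chi r_*$. For small $\varepsilon$,
$$1\le k\le N-3,\qquad k\ge R'/p-C\log\Lambda.$$

Take an $\varepsilon$-accurate algorithm with runtime $K$. We may assume that every worker queries in every slot. Compare its true execution on (15) with a modified execution that uses the same random variables. In the modified execution, queries in the first $k\tau$ slots are answered by $\nabla Q_i$, and later queries by the true oracle. The modified output depends on $\theta$ only through $m(K-k\tau)_+$ observations $\theta+Z$.

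Apply Lemma 3 to the first $\min\{K,k\tau\}$ slots of the modified execution, with $\omega=\delta^3/4$ and $D$ large enough. With probability at least $1-\omega$, all queries in these slots are farther than $C_\chi r_*$ from $x^\circ$. On this event, induction over the slots shows that the two executions coincide. Lemma 4 now gives $(K-k\tau)_+\ge(1-6\delta)T_{\rm comp}$, so
$$K\ge(1-6\delta)\,T_{\rm comp}+\tau\big(R'/p-C\log\Lambda\big).$$
Together with (13), this proves the lower bound in (5). No constant in this appendix depends on $m$ or $\tau$, so the lower bounds in Theorem 2(b) follow as well.

### B.4. Bounded gradient deviation

It remains to prove the lower bound in Theorem 2(a). The objectives (15) differ between workers only through
$$h_i(X)=\tfrac12\langle X,(A_i-\mu'I)X\rangle.$$
Let $r_0=\zeta/(2LC_\chi)$. In $Q_i$, replace $h_i(X)$ by $\chi(t)h_i(X)$, where $t=\|X\|^2/r_0^2$. Decrease $c$ so that $\|X^*\|<r_0$.

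By (14), the Hessian of the new term differs from $\chi(t)(A_i-\mu'I)$ by at most
$$5L\big(t|\chi'(t)|+t^2|\chi''(t)|\big)\le\delta\mu/2.$$
So Assumption 1 still holds. The objectives are unchanged near $(\theta,X^*)$, which remains the minimizer. The new term has gradient norm at most $2LC_\chi r_0=\zeta$. Since the two types have equally many workers, $\|\nabla F_i-\nabla F\|\le\zeta$ everywhere.

Finally, the gradient of the modified $Q_i$ can be computed from the query, $B$ and $A_iX$. So Lemma 3 and the argument of B.3 apply unchanged with $p=1$. They give $K\ge(1-o(1))(T_{\rm comp}+T_{\rm comm})$ for all algorithms, blocking or not. This completes the proofs of Theorems 1 and 2. ∎
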